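\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Metric Entropy Governs the Bit Complexity of Strongly Convex Distributed Optimization with Known Coupling Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In resource allocation over device networks, the number of coupling constraints can far exceed the number of bits that a link can afford. This paper asks how many bits are needed to attain the optimal cost while violating the constraints by at most $\varepsilon$ in a prescribed norm. The loads and the strongly convex costs are private. The coupling matrices and a bound on the cost of meeting the constraints are known, randomness is shared, and local computation is not counted. We show that the answer is governed by the metric entropy $H$ of the coupling operator, for every full-row-rank coupling, every norm and every strongly connected network. If any agent may hold the load, every algorithm needs about $H$ bits across every cut. For smooth costs with condition number $\kappa$, about $\sqrt{\kappa}H$ bits per link suffice. For nonsmooth costs with local constraints, about $H^3$ suffice. Here ``about'' hides logarithmic factors in the bit count and in the tolerance. The numbers of constraints and variables enter only through $H$. The main tool is a random linear sketch that nearly attains the metric entropy in any norm.
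\end{abstract}

\section{Introduction}\label{s1}

Production planning, dispatch and logistics lead to problems in which agents minimize private costs subject to shared constraints $\sum_iA_iz_i=\sum_ib_i$. There is typically one constraint for each resource, location and time slot, so their number $n$ is large. Distributed methods exchange prices or residuals with $n$ entries, and communication becomes the bottleneck.

Compression is the usual remedy. Duan et al.~\cite{duan} combine difference compression with a dynamic scaling factor to treat general matrices $A_i$ under several classes of compressors. Other quantized methods for coupled constraints appear in \cite{du,doost}, and a general finite-bit framework in \cite{mich}. Without compression, Yarmoshik et al.~\cite{yarm} determine the optimal number of rounds for first-order span methods. These methods all work with $n$-dimensional messages. The coordination protocol of \cite{cumm} also scales with the number of coupling constraints. For consensus optimization, where the output is a common vector, growth with the dimension is unavoidable \cite{tl,ak}.

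Coupled problems are different, because no agent has to output an $n$-dimensional vector. Each agent only chooses its own decision, and the decisions must fit together within a tolerance. Random projections are known to reduce the size of centralized convex programs \cite{pw,vpl}, but those results give sufficient conditions in particular geometries. To our knowledge, no quantity was known that bounds the required number of bits from both sides for an arbitrary given coupling.

We show that the metric entropy $H(\varepsilon)$ of the coupling operator is such a quantity. Throughout, the matrices $A_i$ are known to all agents at design time, which is not assumed in \cite{duan,yarm}. Costs and loads are private, the costs are strongly convex, randomness is shared, and only communication is counted. The contributions are the following.

\begin{itemize}
\item[(1)] For smooth costs with condition number $\kappa$, we give an algorithm that sends $\sqrt\kappa\,H(\varepsilon)$ bits per link, up to logarithmic factors. With probability at least $2/3$, its cost does not exceed the optimum and its violation is $O(\varepsilon\log^2(H(\varepsilon)+2))$. The number of agents enters only logarithmically. The spectral gap of the network and the smallest singular value of the coupling do not enter.
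\item[(2)] For nonsmooth costs with arbitrary closed convex local constraints, the same guarantee holds with $H(\varepsilon)^3$ bits per link, up to logarithmic factors.
\item[(3)] If any agent may hold the load, every interactive randomized algorithm with tolerance $\varepsilon$ needs $H(10\varepsilon)$ bits across every cut, up to a logarithmic factor and an additive constant. For bounded $\kappa$, this determines the total communication of every strongly connected network, up to logarithmic factors in the bit count and the tolerance.
\end{itemize}

Table~\ref{t1} compares these results with earlier ones.

\begin{table}[ht]
\centering\small
\caption{Communication for problems with $n$ coupling constraints, omitting logarithmic factors.}\label{t1}
\begin{tabular}{lllll}
\toprule
Reference & Matrices $A_i$ & Smoothness & Sent per link & Lower bound\\
\midrule
\cite{duan} & local & required & compressed $n$-vector per round & none\\
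\cite{yarm} & local & required & real $n$-vector per round & rounds, span methods\\
Theorem~\ref{th1} & known & required & $\sqrt\kappa H$ bits in total & $H$ bits per cut\\
Theorem~\ref{th2} & known & not required & $H^3$ bits in total & $H$ bits per cut\\
\bottomrule
\end{tabular}
\end{table}

The main obstacle is aggregation. A single agent can describe its resource usage with $H(\varepsilon)$ bits by naming a point of a covering. With $m$ agents the errors add up, and the direct repair costs $H(\varepsilon/m)$ bits, which can be larger by a power of $m$ or more. We avoid this loss with an encoder that is \emph{linear}, so that messages can be added inside the network, and that still has only about $H(\varepsilon)$ outputs.

The encoder draws on convex geometry. We use the duality theorem of Artstein, Milman and Szarek \cite{ams}, and we give a short proof of a version of the geometric lemma of Milman and Szarek \cite{ms}. Our key step, Lemma~\ref{l3}, uses the linearization from Pisier's bound on the $K$-convexity constant \cite{pisier}. Its closest predecessors \cite{mp,ll} control Gaussian averages by a series over volume or entropy numbers at all finer scales. Here only a single scale is available.

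Section~\ref{s2} states the problem and the communication model. Section~\ref{s3} develops the algorithm, and Section~\ref{s4} gives the upper and lower bounds. Section~\ref{s5} contains examples and Section~\ref{s6} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\B$ its unit ball, and $g$ a standard Gaussian vector in the space at hand. $P_F$ is the orthogonal projector onto a subspace $F$, and $A^+$ is the pseudoinverse of $A$. $N(K,K')$ is the least number of translates of $K'$ that cover $K$, and $K^\circ$ is the polar of $K$. We write $\log$ for $\log_2$. The letter $C$ and the symbol $O(\cdot)$ stand for universal constants.

\section{Problem Formulation and Preliminaries}\label{s2}

\subsection{Distributed Optimization}

A network of $m\ge2$ agents solves
\begin{equation}\label{prob}
\min_{z\in\R^{md}}\ f(z)=\sum_{i=1}^mf_i(z_i)\qquad\text{s.t.}\qquad Az=b,
\end{equation}
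where $A=[A_1,\dots,A_m]\in\R^{n\times md}$ has full row rank and $b=\sum_ib_i$. Only agent $i$ knows $f_i$ and $b_i$.

\begin{assumption}\label{a1}
Each $f_i:\R^d\to\R\cup\{+\infty\}$ is closed, proper and $\mu$-strongly convex.
\end{assumption}

Let $z^\circ$ be the minimizer of $f$ without the coupling. Each agent can compute its own block of $z^\circ$.

\begin{assumption}\label{a2}
The optimal value $f^*$ of \eqref{prob} satisfies $f^*-f(z^\circ)\le\mu R^2/2$.
\end{assumption}

Thus \eqref{prob} has a unique solution $z^*$, and $\|z^*-z^\circ\|\le R$. The individual loads $b_i$ are unrestricted. The next assumption is needed only for Theorem~\ref{th1}.

\begin{assumption}\label{a3}
Each $f_i$ is finite and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.
\end{assumption}

Violations are measured in an arbitrary norm $\|\cdot\|_\Y$ on $\R^n$. An algorithm has \emph{tolerance} $\varepsilon$ if, on every admissible instance, the local outputs $z_i$ satisfy
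\begin{equation}\label{goal}
f(z)\le f^*,\qquad \|Az-b\|_\Y\le\varepsilon
\end{equation}
with probability at least $2/3$.

The \emph{metric entropy} $H(\varepsilon)$ is the logarithm of the least number of $\Y$-balls of radius $\varepsilon$ that cover $A(R\B)$. With $\|A\|=\max_{u\in\B}\|Au\|_\Y$, we write
\[
h=H(\varepsilon)+2,\qquad \chi=R\|A\|/\varepsilon,\qquad \Lambda=\log(2mh\chi).
\]
If $\chi\le1$, then $z^\circ$ satisfies \eqref{goal} without communication. We therefore assume $\chi>1$.

\subsection{Basics of Graph Theory}

The agents communicate over a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$. An undirected edge counts as two links. For $S\subset\mathcal V$, the cut $\partial S$ consists of the links between $S$ and $S^c$, in either direction. We fix a root, a spanning tree directed towards it, and a spanning tree directed away from it.

\subsection{Compression Model}

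All agents know $\mathcal G$, $A$, the norm and the constants $\mu,R,\varepsilon$, as well as $L$ when it exists. They share a random seed that is independent of the instance. Encoders, decoders and local computations are arbitrary measurable maps, and any amount of interaction is allowed.

We say that link $e$ \emph{carries $B_e$ bits} if, for each seed, it has at most $2^{B_e}$ possible histories. Information conveyed by timing or silence is therefore counted. Our algorithms send words of fixed length on a fixed schedule, padded if they stop early.

\section{Communication-efficient Distributed Algorithm Design}\label{s3}

\subsection{Offline Design}

Let $\U\subset\R^{md}$ be the row space of $A$. Lemmas~\ref{l1} and \ref{l3} below provide an integer $2\le k\le Ch$, a finite symmetric set $\N\subset\U$ and a subspace $E\subset\U$. They depend only on $A$, the norm and $\varepsilon/R$. Put
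\[
\|u\|_\N=\max_{s\in\N}\ip su,\qquad P=P_\U-P_E,\qquad \omega=\Ex\|Pg\|_\N .
\]
The properties that we need are
\begin{gather}
\|u\|_\N\le\|Au\|_\Y\le\|u\|_\N+C\frac{\varepsilon}{R}\|u\|\qquad\text{for all }u\in\R^{md},\label{net}\\
\dim E\le Ck,\qquad \omega\le C\frac\varepsilon R\sqrt k\log^2k.\label{width}
\end{gather}
So $\N$ is a list of aggregated constraints that detects every significant violation, and it has small Gaussian width outside a few directions. Define the working accuracy
\begin{equation}\label{eta}
\eta=\varepsilon+48R\omega/\sqrt k\le C\varepsilon\log^2h.
\end{equation}

\subsection{Residual Estimation}

Suppose that agent $i$ holds the block $v_i$ of a vector $v$. The following procedure gives all agents the same estimate of
\[
u=P_\U(v-z^*)=\sum_{i=1}^mA^+(A_iv_i-b_i).
\]
It has an integer confidence parameter $\tau\ge1$. Set
\[
\ell=k\tau,\qquad \Sigma=(\dim E+1)\|A\|+e^\tau\sqrt\ell\,\omega,\qquad \Delta=\frac{\varepsilon}{m\Sigma},
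\]
and let $J$ be the least power of two above $18R/\Delta+2m$.

Using fresh shared randomness, form the matrix $\Phi$ whose rows are an orthonormal basis of $E$ and the vectors $Pg_1/\sqrt\ell,\dots,Pg_\ell/\sqrt\ell$. Here the $g_j$ are independent standard Gaussians. Agent $i$ applies the truncation quantizer entrywise and obtains
\begin{equation}\label{enc}
a_i=\left\lfloor \Phi A^+(A_iv_i-b_i)/\Delta\right\rfloor \bmod J .
\end{equation}
The vectors $a_i$ are added modulo $J$ along the first tree, and the sum $a$ is sent back along the second. Reading its entries in $[-J/2,J/2)$, every agent computes
\[
\mathrm{Est}(v)=\Delta\,\Phi^Ta .
\]
Only the sum has to be small, not the local terms. Modular communication is used in a similar way in \cite{moniqua}. The Gaussian part of the estimator is classical \cite{mathe}.

\subsection{Algorithm Development}

Under Assumption~\ref{a3}, let $\theta=\kappa^{-1/2}$ and $z^0=w^0=z^\circ$. For $t=0,1,\dots$, the agents compute
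\begin{subequations}\label{alg}
\begin{align}
y^t&=(z^t+\theta w^t)/(1+\theta),\\
v^t&=(1-\theta)w^t+\theta y^t-(\theta/\mu)\nabla f(y^t),\\
p^t&=\arg\min\{\|p\|:\ \|p-\mathrm{Est}(v^t)\|_\N\le\eta\},\label{proj}\\
w^{t+1}&=v^t-p^t,\\
z^{t+1}&=(1-\theta)z^t+\theta w^{t+1}.
\end{align}
\end{subequations}
Every agent solves \eqref{proj} from common data and uses its own block of $p^t$. All other steps are local.

This is a standard accelerated projected gradient scheme \cite{at,tseng} with one change. The affine constraint set is replaced by an estimated neighborhood that contains $z^*$. As a result, compression errors affect the violation but do not enter the Lyapunov inequality.

\section{Convergence Analysis}\label{s4}

We begin with four lemmas. Lemma~\ref{l1} constructs $\N$, Lemmas~\ref{l2} and \ref{l3} construct $E$, and Lemma~\ref{l4} bounds the error and the cost of residual estimation.

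We use the following theorem of \cite{ams}. There are universal constants $\alpha,\beta\ge1$ such that every symmetric convex body $K$ in a Euclidean space satisfies
\begin{equation}\label{ams}
\log N(K,\B)\le\beta\log N(\B,\alpha^{-1}K^\circ).
\end{equation}

\begin{lemma}\label{l1}
Let $r=\alpha\varepsilon/R$ and $k=\lceil\beta H(\varepsilon)\rceil+2$. There is a symmetric set $\N\subset\U\cap\|A\|\B$ with $|\N|\le2^k$ that satisfies \eqref{net} and $\conv\N\subset\N+r\B$.
\end{lemma}

\begin{proof}
Work in $\U$. Let $D$ be the polar of $\{u\in\U:\|Au\|_\Y\le1\}$. Then $D\subset\|A\|\B$, and $\|Au\|_\Y=\max_{s\in D}\ip su$ for all $u\in\R^{md}$. Applying \eqref{ams} to $K=D/r$ gives $\log N(D,r\B)\le\beta H(\varepsilon)$.

Replace the centers of such a covering by their nearest points in $D$, which preserves the covering, and add their negatives. The resulting set satisfies $\conv\N\subset D\subset\N+r\B$. All claims follow.
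\end{proof}

\begin{lemma}\label{l2}
Let $\N$ be a set of at most $2^k$ points in $\rho\B$, where $\rho\ge2$, such that $\conv\N\subset\N+\B$. Let $q=\lceil\log\rho\rceil$. There is a set $W\subset\B$ with $|W|\le2^{4k+1}$ such that
\[
x-y\in(2q+4)\conv W\qquad\text{whenever }x\in\conv\N,\ y\in\N,\ \|x-y\|\le1 .
\]
\end{lemma}

\begin{proof}
Write $x=\Ex X_0$ for a random point $X_0\in\N$. Given the law of $X_t$, let $\bar X_t$ be the average of four independent copies of $X_t$. Let $X_{t+1}$ be the point of $\N$ nearest to $\bar X_t$, with a fixed rule for ties. The error $\bar X_t-X_{t+1}$ lies in a set $W_1\subset\B$ of at most $2^{4k}$ vectors, which depends on neither $x$ nor $t$. Hence
\[
x-\Ex X_q=\sum_{t<q}\Ex[\bar X_t-X_{t+1}]\in q\conv W_1 .
\]

Let $\sigma_t^2=\Ex\|X_t-\Ex X_t\|^2$. Then $\sigma_0\le\rho$ and $\sigma_{t+1}\le\sigma_t/2+1$, so $\sigma_q\le3$. It follows that $\Ex\|X_q-y\|\le3+q+1$. Let $W_2$ consist of $0$ and the normalized differences of distinct points of $\N$. Then $\Ex X_q-y\in(q+4)\conv W_2$. Take $W=W_1\cup W_2$.
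\end{proof}

\begin{lemma}\label{l3}
Let $k\ge2$ be an integer. Let $\N$ be a symmetric set of at most $2^k$ points in a Euclidean space, such that $\conv\N\subset\N+\B$. There is a subspace $E$ with $\dim E\le Ck$ and
\[
\Ex\max_{s\in\N}\ip{s}{P_{E^\perp}g}\le C\sqrt k\log^2k .
\]
\end{lemma}

The proof is in Appendix~\ref{pA}. The bound involves neither the dimension of the space nor the diameter of $\N$. Applying it in $\U$ to the set $\N/r$ from Lemma~\ref{l1} gives \eqref{width}.

\begin{lemma}\label{l4}
If $\|v-z^*\|\le4R$, then $\|\mathrm{Est}(v)-(v-z^*)\|_\N\le\eta$ with probability at least $1-4e^{-\tau}$. One call sends $O(h\tau(\tau+\Lambda))$ bits on each link of the two trees.
\end{lemma}

The proof is in Appendix~\ref{pB}. We can now state the main result.

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a3} and the model of Section~\ref{s2}, run \eqref{alg} for $T=\lceil\sqrt\kappa\ln\chi\rceil$ iterations with $\tau=\lceil\ln(12T)\rceil$. With probability at least $2/3$,
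\[
f(z^T)\le f^*,\qquad \|Az^T-b\|_\Y\le C\varepsilon\log^2h .
\]
At most $2(m-1)$ links are used, and each carries $O\big(\sqrt\kappa\,h\,(\Lambda+\log\kappa)^3\big)$ bits.
\end{theorem}

The proof is in Appendix~\ref{pC}.

Next we drop smoothness, so that the $f_i$ may include capacity limits and other local constraints. The algorithm maintains a small subspace of prices and enlarges it whenever residual estimation finds a violated aggregated constraint. This follows the idea of constraint aggregation \cite{ekr}. Lemma~\ref{l3} shows that $O(h)$ aggregated constraints are enough.

\begin{theorem}\label{th2}
Under Assumptions~\ref{a1}--\ref{a2} and the model of Section~\ref{s2}, there is an algorithm with tolerance $C\varepsilon\log^2h$ that uses at most $2(m-1)$ links, each carrying $O(h^3\Lambda^2)$ bits.
\end{theorem}

The algorithm and the proof are in Appendix~\ref{pD}. No constraint qualification is needed.

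Finally, we show that the entropy is necessary for each individual coupling. This holds even for known quadratic costs, and even if some excess cost is allowed.

\begin{theorem}\label{th3}
Fix $A$, the norm and $\mathcal G$, and let $f_i(z_i)=\mu\|z_i\|^2/2$. Suppose that, for all loads $b_1,\dots,b_m$ satisfying Assumption~\ref{a2}, an algorithm achieves $f(z)\le f^*+\mu R^2/16$ and $\|Az-b\|_\Y\le\varepsilon$ with probability at least $2/3$. Then, for every nonempty proper subset $S\subset\mathcal V$ and every integer $j\ge1$,
\begin{equation}\label{lb}
\sum_{e\in\partial S}B_e\ \ge\ \frac{H(10\varepsilon)-H\big((4/3)^j\varepsilon\big)}{j}-\log3 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{pE}.

To compare the bounds, let $B^*(\varepsilon)$ be the least total $\sum_eB_e$ that achieves tolerance $\varepsilon$ under Assumptions~\ref{a1}--\ref{a3}. For $j=\lceil\log_{4/3}\chi\rceil$, the subtracted entropy in \eqref{lb} is zero. Each link lies in two singleton cuts. Hence, for every coupling, norm and strongly connected graph,
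\begin{align*}
B^*(\varepsilon)&\ \ge\ \frac m2\left(\frac{H(10\varepsilon)}{\lceil\log_{4/3}\chi\rceil}-2\right),\\
B^*(C\varepsilon\log^2h)&\ \le\ Cm\,h\,\min\left\{\sqrt\kappa\,(\Lambda+\log\kappa)^3,\ h^2\Lambda^2\right\}.
\end{align*}

\begin{remark}
The bounds match up to logarithms when $\kappa$ is bounded. For unbounded $\kappa$ they match only up to a polynomial, and we do not claim that the factor $\sqrt\kappa$ or the exponent three is optimal. The set $\N$ can be exponentially large in $h$, so no claim is made about running time. When $n$ is small and $\varepsilon\to0$, the extra logarithms can make linearly convergent quantized methods preferable.
\end{remark}

\section{Examples}\label{s5}

We evaluate the bounds analytically in three cases. In each case $\kappa$ is bounded, and $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$.

\textbf{Case 1: a tolerance on every constraint.} Let $\|\cdot\|_\Y$ be the maximum norm, and let every row of $A$ have Euclidean norm at most one. The dual Sudakov inequality \cite{ptj} states that $H(\varepsilon)\le C(R\,\Ex\|Ag\|_\Y/\varepsilon)^2$. Thus $H(\varepsilon)\le C(R/\varepsilon)^2\log(2n)$. By Theorem~\ref{th1}, all $n$ constraints can be met within $\varepsilon$ using $\tilde O((R/\varepsilon)^2\log(2n))$ bits per link. For fixed $R/\varepsilon$ and large $n$, the entire run is exponentially shorter than one message with one bit per constraint.

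\textbf{Case 2: inventory balance.} Let $d=n$ be the number of time slots. Let each $A_i$ be $(mn)^{-1/2}$ times the lower triangular matrix of ones, so that the constraints prescribe cumulative production. Use the maximum norm.

The set $A(R\B)$ consists of samples of functions on $[0,1]$ that vanish at $0$ and whose derivative has $L^2$ norm at most $R$. Hence $H(\varepsilon)\le CR/\varepsilon$ \cite{bs}. Sums of disjoint tent functions with arbitrary signs give a lower bound of the same order when $CR/n\le\varepsilon\le R/C$. In this range, Theorems~\ref{th1} and \ref{th3} give
\[
B^*(\varepsilon)=\tilde\Theta(mR/\varepsilon).
\]
Refining the time grid does not change this bound, although the rank and the condition number of $A$ both grow linearly in $n$.

\textbf{Case 3: unrelated commodities.} Let $A_i=I_n$, with the Euclidean norm. Volume comparison gives $n\log\chi\le H(\varepsilon)\le n\log(3\chi)$. For $\chi\ge100$, Theorem~\ref{th3} shows that every cut needs at least $n/C-2$ bits. Here no compressor can remove the dependence on $n$.

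\section{Conclusion}\label{s6}

For strongly convex problems with known coupling matrices, the number of bits needed to attain the optimal cost within a constraint tolerance is governed by the metric entropy of the coupling. For smooth, well-conditioned costs, the upper and lower bounds agree up to logarithmic factors in bits and tolerance, on every strongly connected network and in every norm. For nonsmooth costs with local constraints they agree up to a polynomial. It remains open whether the factor $\log^2h$ in the tolerance can be removed, and what replaces the entropy when the matrices $A_i$ are private.

\begin{thebibliography}{99}\small
\bibitem{duan} Y. Duan, Z. Yang, X. Duan, S. Zhu. A communication-efficient distributed optimization algorithm for problems with coupling constraints. arXiv:2512.02634, 2025.
\bibitem{du} X. Du, B. Han, I. Notarnicola, K. H. Johansson, A. I. Rikos. Affine-coupled distributed optimization via distributed proximal Jacobian ADMM with quantized communication. arXiv:2604.14861, 2026.
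\bibitem{doost} M. Doostmohammadian, S. Pequito. Low-bit distributed constrained optimization with application to optimal scheduling and allocation. arXiv:2610.24431, 2026.
\bibitem{mich} N. Michelusi, G. Scutari, C.-S. Lee. Finite-bit quantization for distributed algorithms with linear convergence. arXiv:2107.11304, 2021.
\bibitem{yarm} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, D. Kovalev. Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.
\bibitem{cumm} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, Z. S. Wu. Coordination complexity: small information coordinating large populations. arXiv:1508.03735, 2015.
\bibitem{tl} J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity} 3, 1987.
\bibitem{ak} D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.
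\bibitem{pw} M. Pilanci, M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{vpl} K. Vu, P.-L. Poirion, L. Liberti. Random projections for linear programming. \emph{Math. Oper. Res.} 43, 2018.
\bibitem{ams} S. Artstein, V. Milman, S. J. Szarek. Duality of metric entropy. \emph{Ann. of Math.} 159, 2004.
\bibitem{ms} V. Milman, S. J. Szarek. A geometric lemma and duality of entropy numbers. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1745, 2000.
\bibitem{pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{mp} V. Milman, G. Pisier. Gaussian processes and mixed volumes. \emph{Ann. Probab.} 15, 1987.
\bibitem{ll} W. V. Li, W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab.} 27, 1999.
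\bibitem{moniqua} Y. Lu, C. De Sa. Moniqua: modulo quantized communication in decentralized SGD. \emph{ICML}, 2020.
\bibitem{mathe} P. Math\'e. Random approximation of Sobolev embeddings. \emph{J. Complexity} 7, 1991.
\bibitem{at} A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16, 2006.
\bibitem{tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{ekr} Y. Ermoliev, A. Kryazhimskii, A. Ruszczy\'nski. Constraint aggregation principle in convex optimization. \emph{Math. Program.} 76, 1997.
\bibitem{ptj} A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{bs} M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
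\bibitem{lm} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{grun} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{l3}}\label{pA}

We use the standard bound $\Ex\max_{w\in W}\ip wg^2\le C\log(2|W|)$ for finite $W\subset\B$.

\emph{Step 1: reducing the radius.} Suppose that there are $s_1,\dots,s_k\in\N$, each at distance more than $2k$ from the span of its predecessors. In their $k$-dimensional span, the hull of the points $\pm s_j$ has volume more than $2^k(2k)^k/k!\ge4^k$. It is also covered by $2^k$ unit balls of that span, each of volume at most $2^k$. This is a contradiction.

Greedy selection therefore gives a subspace $E_0$ of dimension less than $k$ that is within distance $2k$ of every point of $\N$. Projection onto $E_0^\perp$ preserves the hypotheses. We work in $E_0^\perp$ and add $E_0$ to the subspace found there. Thus we may assume $K:=\conv\N\subset2k\B$. Put
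\[
q=\lceil\log(2k)\rceil,\qquad \lambda=q^2/\sqrt k .
\]

\emph{Step 2: linearization.} Let $x(g)$ be any measurable map with values in $K$, and let $M=\Ex[x(g)g^T]$. In the orthogonal Hermite expansion $x=\sum_{j\ge0}x_j$, the term of degree one is $x_1(g)=Mg$. For $|a|\le1$ and an independent copy $g'$ of $g$, put
\[
U_ax(g)=\Ex_{g'}\,x\big(ag+\sqrt{1-a^2}\,g'\big).
\]
This map has values in $K$, and $U_ax=\sum_ja^jx_j$.

Bernstein's inequality gives $|p'(0)|\le2q\max_{|a|\le1/2}|p(a)|$ for polynomials of degree at most $q$. By the Hahn--Banach theorem, there is a signed measure $\pi$ on $[-1/2,1/2]$, of total variation at most $2q$, with $\int p\,d\pi=p'(0)$ for all these polynomials.

Let $\xi=\int U_ax\,d\pi(a)$. Since $K$ is symmetric and convex, $\xi$ has values in $2qK$. For $j>q$ we have $|\int a^jd\pi|\le q2^{-q}\le q/(2k)$. Since $\Ex\|x\|^2\le(2k)^2$, it follows that
\begin{equation}\label{lin}
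\xi=Mg+\zeta,\qquad \Ex\|\zeta\|^2\le q^2,\qquad \Ex[\zeta g^T]=0 .
\end{equation}

\emph{Step 3: the singular values of $M$.} Let $M=\sum_j\sigma_ja_jc_j^T$ be a singular value decomposition with $\sigma_j>0$. We claim that
\begin{equation}\label{theta}
\Theta:=\sum_j\min\{\sigma_j,\lambda\}\le Cq^2\sqrt k .
\end{equation}
The matrix $Y=\sum_j\min\{1,\lambda/\sigma_j\}\,c_ja_j^T$ is a contraction. It satisfies $\tr(YM)=\Theta$ and $\Ex\|YMg\|^2\le\lambda\Theta$. By \eqref{lin}, $\Theta=\Ex\ip{Y\xi}g$.

Write $\xi=2q(y+v)$, where $y\in\N$ is nearest to $\xi/(2q)$, so that $\|v\|\le1$. By Lemma~\ref{l2}, $v\in(2q+4)\conv W$. Since $YW\subset\B$,
\[
\Ex\ip{2qYv}g\le Cq^2\sqrt k .
\]
The vector $2qYy=YMg+Y\zeta-2qYv$ has root mean square norm at most $\sqrt{\lambda\Theta}+3q$. When it is nonzero, its direction lies in a fixed set of at most $2^k$ unit vectors. The Cauchy--Schwarz inequality gives
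\[
\Ex\ip{2qYy}g\le C\sqrt k\,\big(\sqrt{\lambda\Theta}+3q\big).
\]
Hence $\Theta\le Cq^2\sqrt k+C\sqrt{k\lambda\Theta}$. Since $k\lambda=q^2\sqrt k$, this proves \eqref{theta}.

\emph{Step 4: choosing the subspace.} The matrices $M$ that arise in Step 2 form a bounded convex set. For symmetric $Z$ with $0\preceq Z\preceq I$, consider
\[
\tr(ZM)+\lambda\tr(I-Z),
\]
which is affine in each argument. Given $M$, choose $Z$ to be the projector onto the orthogonal complement of $\{c_j:\sigma_j>\lambda\}$. The expression is then at most $\Theta$.

On the other hand, $\sup_M\tr(ZM)=\Ex\max_{s\in\N}\ip s{Zg}$. By the minimax theorem and \eqref{theta}, a single $Z$ satisfies
\[
\Ex\max_{s\in\N}\ip s{Zg}+\lambda\tr(I-Z)\le Cq^2\sqrt k .
\]
Both terms are nonnegative. Let $E$ be spanned by the eigenvectors of $Z$ with eigenvalues below $1/2$. Then $\dim E\le2\tr(I-Z)\le Ck$.

Moreover $P_{E^\perp}\preceq4Z^2$, so $2Zg$ is distributed as $P_{E^\perp}g$ plus an independent centered Gaussian. Jensen's inequality yields
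\[
\Ex\max_{s\in\N}\ip s{P_{E^\perp}g}\le2\,\Ex\max_{s\in\N}\ip s{Zg}\le C\sqrt k\log^2k .
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{l4}}\label{pB}

Since $\N$ is symmetric, $\omega\ge\Ex|\ip{Ps}g|$ for every $s\in\N$. Hence
\begin{equation}\label{rad}
\|Ps\|\le\sqrt{\pi/2}\;\omega\qquad(s\in\N).
\end{equation}
Let $u=P_\U(v-z^*)$, so that $\|u\|\le4R$. As $\N\subset\U$, it is enough to bound $\|\mathrm{Est}(v)-u\|_\N$.

\emph{Sketching error.} If $Pu=0$, then $\Phi^T\Phi u=u$. Otherwise let $\bar u=Pu/\|Pu\|$ and $\gamma=(\ip{g_j}{\bar u})_{j\le\ell}$. Splitting each $Pg_j$ along $\bar u$ gives, in distribution,
\[
\Phi^T\Phi u-u=\|Pu\|\left[\Big(\frac{\|\gamma\|^2}\ell-1\Big)\bar u+\frac{\|\gamma\|}{\ell}\,g^\perp\right].
\]
Here $g^\perp$ is a standard Gaussian on the part of the range of $P$ orthogonal to $\bar u$, independent of $\gamma$.

The chi-square bound of \cite{lm} gives $\big|\|\gamma\|^2-\ell\big|\le2\sqrt{\ell\tau}+2\tau$ with probability at least $1-2e^{-\tau}$. In that case $\big|\|\gamma\|^2/\ell-1\big|\le4/\sqrt k$ and $\|\gamma\|^2\le5\ell$.

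By Jensen's inequality, $\Ex\|g^\perp\|_\N\le\omega$. Gaussian concentration with the Lipschitz constant \eqref{rad} gives $\|g^\perp\|_\N\le3\omega\sqrt\tau$ with probability at least $1-e^{-\tau}$. Also $\|\bar u\|_\N\le\sqrt{\pi/2}\,\omega$. On these events,
\[
\|\Phi^T\Phi u-u\|_\N\le\big(4\sqrt{\pi/2}+3\sqrt5\big)\frac{\omega\|u\|}{\sqrt k}\le\frac{48R\omega}{\sqrt k},
\]
and every entry of $\Phi u$ has absolute value at most $\sqrt5\|u\|\le9R$.

\emph{Rounding error.} Before reduction modulo $J$, the sum of the integer vectors in \eqref{enc} differs from $\Phi u/\Delta$ by at most $m$ in each entry. Its entries are therefore smaller than $J/2$ in absolute value, and it is recovered exactly.

By Markov's inequality, the seminorms $\|\cdot\|_\N$ of the rows of $\Phi$ sum to at most $\Sigma$ with probability at least $1-e^{-\tau}$. Then $\|\mathrm{Est}(v)-\Phi^T\Phi u\|_\N\le m\Delta\Sigma=\varepsilon$. Adding the two errors gives $\eta$.

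\emph{Cost.} The matrix $\Phi$ has $O(k\tau)$ rows, and \eqref{width} gives $\log J=O(\tau+\Lambda)$. \qed

\section{Proof of Theorem~\ref{th1}}\label{pC}

Define
\[
V_t=f(z^t)-f^*+\frac\mu2\|w^t-z^*\|^2 .
\]
Strong convexity at the minimizer $z^\circ$ gives $V_0\le0$. We show by induction that $V_t\le0$ as long as all calls of $\mathrm{Est}$ have succeeded.

\emph{The next call is admissible.} Suppose that $V_0,\dots,V_t\le0$. Assumption~\ref{a2} and $f\ge f(z^\circ)$ imply that $w^0,\dots,w^t$ lie within $R$ of $z^*$. The same holds for their convex combinations $z^t$, $y^t$ and
\[
c=(1-\theta)w^t+\theta y^t .
\]
Since $f(z^t)\le f^*$, smoothness gives $\|\nabla f(z^t)\|^2\le2L(f(z^t)-f(z^\circ))\le L\mu R^2$. Also $\|y^t-z^t\|\le2\theta R$. Thus $G=\nabla f(y^t)$ satisfies $\|G\|\le3\sqrt{L\mu}\,R$.

As $\theta/\mu=1/\sqrt{L\mu}$, we obtain $\|v^t-z^*\|\le4R$. By Lemma~\ref{l4}, the call succeeds with conditional probability at least $1-4e^{-\tau}$.

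\emph{The Lyapunov inequality.} The point $w^{t+1}$ is the projection of $v^t$ onto the closed convex set
\[
\mathcal C_t=\{w:\|v^t-w-\mathrm{Est}(v^t)\|_\N\le\eta\}.
\]
Equivalently, it minimizes $\theta\ip Gw+\frac\mu2\|w-c\|^2$ over $\mathcal C_t$. If the call succeeds, then $z^*\in\mathcal C_t$, and therefore
\begin{equation}\label{three}
\theta\ip G{w^{t+1}-z^*}+\frac\mu2\|w^{t+1}-c\|^2\le\frac\mu2\|z^*-c\|^2-\frac\mu2\|z^*-w^{t+1}\|^2 .
\end{equation}
The definitions give $y^t=(1-\theta)z^t+\theta c$, so $z^{t+1}-y^t=\theta(w^{t+1}-c)$. Using smoothness, $L\theta^2=\mu$ and convexity,
\[
f(z^{t+1})\le(1-\theta)f(z^t)+\theta\big[f(y^t)+\ip G{w^{t+1}-y^t}\big]+\frac\mu2\|w^{t+1}-c\|^2 .
\]
Insert \eqref{three}, together with
\begin{gather*}
\|z^*-c\|^2\le(1-\theta)\|z^*-w^t\|^2+\theta\|z^*-y^t\|^2,\\
f(y^t)+\ip G{z^*-y^t}+\frac\mu2\|z^*-y^t\|^2\le f^* .
\end{gather*}
This gives $V_{t+1}\le(1-\theta)V_t\le0$ and closes the induction.

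\emph{The output.} All $T$ calls succeed with probability at least $1-4Te^{-\tau}\ge2/3$. In that case $f(z^T)\le f^*$. Both $w^{t+1}$ and $z^*$ lie in $\mathcal C_t$, so $\|w^{t+1}-z^*\|_\N\le2\eta$. By \eqref{net}, $\|Aw^{t+1}-b\|_\Y\le2\eta+C\varepsilon$.

The point $z^T$ is a convex combination of $w^1,\dots,w^T$ and $z^\circ$, in which $z^\circ$ has weight $(1-\theta)^T\le1/\chi$. Hence
\[
\|Az^T-b\|_\Y\le R\|A\|/\chi+2\eta+C\varepsilon\le C\varepsilon\log^2h .
\]
The bit count follows from Lemma~\ref{l4}, because $T=O(\sqrt\kappa\Lambda)$ and $\tau=O(\Lambda+\log\kappa)$. \qed

\section{Proof of Theorem~\ref{th2}}\label{pD}

\emph{The regularized dual.} Put $\nu=1/(\mu\chi^2)$. For a price $x\in\U$, let $z(x)$ minimize $f(z)-\ip xz$, which each agent does locally. Define
\[
u(x)=P_\U(z(x)-z^*),\qquad \varphi(x)=f(z(x))-\ip x{u(x)},\qquad \psi(x)=\varphi(x)-\frac\nu2\|x\|^2 .
\]
The map $z(\cdot)$ is $1/\mu$-Lipschitz. The function $\psi$ is $\nu$-strongly concave on $\U$, and its gradient $-u(x)-\nu x$ is $2/\mu$-Lipschitz. We have $\psi(0)=f(z^\circ)$, and strong convexity of $f$ gives
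\begin{equation}\label{gap}
\varphi(x)+\frac\mu2\|z(x)-z^*\|^2\le f^* .
\end{equation}
Let $x_F$ maximize $\psi$ over a subspace $F\subset\U$. From \eqref{gap}, $\psi(x_F)\ge\psi(0)$ and Assumption~\ref{a2},
\begin{equation}\label{xf}
\|z(x_F)-z^*\|\le R,\qquad \|x_F\|\le\mu R\chi,\qquad \|P_Fu(x_F)\|=\nu\|x_F\|\le R/\chi .
\end{equation}

\emph{Maximizing over a subspace.} Let $\dim F\le Ck$ and $\delta=\mu R/(2\chi)$. We claim that $O(k^2\Lambda^2)$ bits per link suffice to find a common $x\in F$ with
\begin{equation}\label{stop}
\|P_F\nabla\psi(x)\|\le\nu\delta,\qquad\text{and hence}\qquad\|x-x_F\|\le\delta .
\end{equation}

Run the center-of-gravity method in $F$, starting from the ball of radius $2\mu R\chi$ around the origin. At each centroid $x$, the coordinates of $P_Fu(x)$ are sums of local terms and are bounded by $3R\chi$. Rounding and modular addition as in \eqref{enc}, with $O(\Lambda)$ bits per coordinate, give a common vector $G\in F$ within $\nu\delta/(16\chi^2)$ of $P_F\nabla\psi(x)$. If $\|G\|\le3\nu\delta/4$, then \eqref{stop} holds and we stop. Otherwise we keep the half-space $\{x':\ip G{x'-x}\ge0\}$.

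In the second case $\|P_F\nabla\psi(x)\|\ge\nu\delta/2$, so $\rho=\|x-x_F\|$ is at least $\delta/(4\chi^2)$. The error in $G$ is then at most $\nu\rho/4$. Consequently
\[
\ip G{x_F-x}\ge3\nu\rho^2/4,\qquad \|G\|\le3\rho/\mu .
\]
The retained half-space therefore contains the ball of radius $\delta/(16\chi^4)$ around $x_F$.

A cut through the centroid leaves at most a fraction $1-1/e$ of the volume of a convex body \cite{grun}. The method thus stops after $O(k\Lambda)$ cuts, each costing $O(k\Lambda)$ bits per link. This proves the claim.

\emph{The algorithm.} To \emph{test} a point $z$, call $\mathrm{Est}(z)$ with $\tau=\lceil\ln(24k+24)\rceil$. Accept and output $z$ if $\|\mathrm{Est}(z)\|_\N\le4\eta$. Otherwise select, by a fixed rule, some $s\in\N$ with $\ip s{\mathrm{Est}(z)}>4\eta$.

First test $z^\circ$. If it is rejected, set $F=E$ and repeat the following at most $2k+1$ times: find $x\in F$ satisfying \eqref{stop}, test $z(x)$, and on rejection replace $F$ by $F+\R s$. The total cost is $O(k^3\Lambda^2)$ bits per link.

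By \eqref{xf} and \eqref{stop}, every tested point is within $2R$ of $z^*$. By Lemma~\ref{l4}, all estimates are accurate with probability at least $2/3$. We assume this from now on. By \eqref{net}, an accepted point has violation at most $5\eta+C\varepsilon$. A rejected point satisfies $\ip s{z-z^*}>3\eta$.

\emph{Some point is accepted.} Suppose that $z(x)$ is rejected, and let $s'=s-P_Fs$. We have $\|s\|\le\|A\|$ and $\|z(x)-z(x_F)\|\le R/\chi$. Together with \eqref{xf}, this gives
\[
\ip{s'}{u(x_F)}>3\eta-2\varepsilon\ge\eta .
\]
Since $E\subset F$, \eqref{rad} and \eqref{eta} give $\|s'\|\le\|Ps\|\le\eta\sqrt k/R$. As $s'\perp x_F$, the derivative of $\psi$ at $x_F$ in the unit direction $-s'/\|s'\|$ is at least $R/\sqrt k$.

Adding $s$ to $F$ therefore raises $\max_F\psi$ by at least $\mu R^2/(4k)$. This maximum stays between $f(z^\circ)$ and $f^*$, so the loop has at most $2k$ rejections.

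\emph{The cost of the accepted point.} Clearly $f(z^\circ)\le f^*$. If $z^\circ$ was rejected, then $\|z^\circ-z^*\|\ge R/\chi$, and hence
\[
\mu\|z(x)-z^*\|+\|x\|\ge\mu R/\chi=2\delta .
\]
By \eqref{stop},
\[
\ip x{u(x)}\le-\nu\|x\|^2+\nu\delta\|x\|\le\frac\nu2(\delta^2-\|x\|^2).
\]
Using \eqref{gap} and $\nu\mu^2\le\mu$, we conclude that
\[
f(z(x))-f^*\le\frac\nu2\left(\delta^2-\|x\|^2-\mu^2\|z(x)-z^*\|^2\right)\le\frac\nu2(\delta^2-2\delta^2)<0 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th3}}\label{pE}

Let $B=\sum_{e\in\partial S}B_e$, and fix one agent in $S$ and one in $S^c$. For $u\in R\B$, run the algorithm twice. In the first run the chosen agent of $S$ holds the load $Au$, and all other loads are zero. In the second run the chosen agent of $S^c$ holds it. Both instances satisfy Assumption~\ref{a2}. Call the outputs $z$ and $z'$.

In the first run, the data of $S^c$ do not depend on $u$. So $z_{S^c}$ is determined by the seed and the histories of the links from $S$ to $S^c$. Likewise, $z'_S$ is determined by the seed and the histories of the links from $S^c$ to $S$. Put
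\[
c=\tfrac12(z'_S,\ z_{S^c}),\qquad u'=\tfrac12(z_S,\ z'_{S^c}).
\]
Then $c$ belongs to a list of at most $2^B$ vectors that depends only on the seeds.

Both runs succeed with probability at least $1/3$. In that case $\|z\|^2,\|z'\|^2\le9R^2/8$. Since $c+u'=(z+z')/2$, we obtain
\[
\|u'\|\le\tfrac34R,\qquad \|A(u-c-u')\|_\Y\le\varepsilon .
\]

Repeat the experiment with $\frac43u'$ in place of $u$ and with fresh seeds, for $j$ stages in total. With probability at least $3^{-j}$, all stages succeed. Then $Au$ is within $4\varepsilon$ of a point of the set
\[
A\sum_{t<j}(3/4)^tc_t+(3/4)^jA(R\B),
\]
where $c_t$ comes from the list of stage $t$. The second summand can be covered by $2^{H((4/3)^j\varepsilon)}$ balls of radius $\varepsilon$.

Thus there is a random list, independent of $u$, of at most $2^{jB+H((4/3)^j\varepsilon)}$ points with the following property. Each fixed point of $A(R\B)$ is within $5\varepsilon$ of the list with probability at least $3^{-j}$.

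Take a maximal subset of $A(R\B)$ whose points are more than $10\varepsilon$ apart. It has at least $2^{H(10\varepsilon)}$ elements, and each point of the list is within $5\varepsilon$ of at most one of them. Taking expectations gives
\[
3^{-j}\,2^{H(10\varepsilon)}\le2^{jB+H((4/3)^j\varepsilon)},
\]
which is \eqref{lb}. \qed

\end{document}
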